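# Capacity-Distortion Trade-Offs for Tracking Gauss–Markov States over Nested Gaussian Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity-distortion (C-D) region of a broadcast system with memory in which each of $K$ receivers decodes a message and tracks a state in real time. The state describes independent targets with common, possibly unstable, linear Gaussian dynamics and nonsingular process noise. The transmitter observes it causally. The channel is a scalar Gaussian broadcast channel with noiseless feedback and nested receivers, meaning that each receiver also sees the outputs of the weaker ones. If every frame has at least as many channel uses as state coordinates, and the number of targets may be large, the region has a single-letter log-determinant description and is achieved by linear feedback codes. For a stable scalar state with one channel use per target, we also find the region when the state is added to the channel output, provided that it is no stronger than signal plus noise. For a scalar state with one channel use per target and no messages, one target suffices, so zero-delay linear strategies are optimal among all causal strategies.

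## I. Introduction

### A. Background and Related Works

In integrated sensing and communications (ISAC), one signal carries data and helps its receivers estimate a physical state. The C-D trade-off measures how these tasks compete. For one receiver and a memoryless state, it is known for the additive Gaussian model with noncausal side information [2], and for general channels with strictly causal or causal side information [3], [4].

Li, Andrei, Djuhera, Mönich and Boche [1] unified the discrete memoryless results and extended them to the degraded broadcast channel. Their work leaves two questions open. First, their broadcast region is proved tight only when the weaker receiver neither estimates nor feeds back. Second, their state is memoryless, and they name memory, feedback and tracking as the next step. This paper answers both questions together for a class of linear Gaussian systems.

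Tracking by a single receiver is well understood. Sending the prediction error is optimal for a scalar state [5], and the vector case leads to the sequential rate-distortion function [6], [7]. With several receivers, each has its own prediction error, and the design becomes a decentralized stochastic control problem. Linear strategies need not be optimal in Gaussian problems of this type [8], [9]. Mahajan [10] obtained structural results for the broadcast channel with nested feedback. To our knowledge, no exact region for a state with memory has been published for it.

For memoryless sources, the main outer bounds use Ozarow's device [11] of adding artificial noise to the source. Reznic, Feder and Zamir [12] brought it to broadcasting. It was extended to $K$ receivers in [13], to vector sources in [14], [15], and to receiver side information in [16]. Bounds with feedback appear in [17].

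Our formula has the shape of the bounds in [13], [16], with each receiver's prediction acting as side information. Their Gaussian evaluation does not carry over, because it needs that side information to be Gaussian. In tracking it is produced by the code and can have any distribution. The relevant entropies also occur with both signs, so they cannot be bounded one at a time.

### B. Contributions

All results assume nested receivers, noiseless feedback, nonsingular process noise and exact causal state knowledge at the transmitter.

1. We characterize the C-D region for $K$ receivers, private messages, arbitrary state dynamics and error covariance constraints, when there is at least one channel use per state coordinate (Theorem 1). The converse holds for every number of targets. Achievability uses many targets.
2. We prove a four-term entropy inequality that controls non-Gaussian posteriors from one frame to the next (Lemma 2). A fixed-point argument shows that its hypotheses can be met simultaneously with the equality conditions of a linear code (Proposition 1).
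3. For a stable scalar state with one channel use per target, we solve the state-dependent channel in which an echo of the state, no stronger than signal plus noise, is added to the output (Theorem 2).
4. In these scalar settings without messages, we show that a time-invariant linear strategy for a single target is optimal (Theorem 3).

The channel half of the converse follows El Gamal [18] and [13]. Messages are carried by Schalkwijk–Kailath coding [19] in its all-pass form [20]. Lemma 3 is a variant of the joint triangularization in [21].

### C. Paper Structure

Section II collects the notation and three lemmas. Section III gives the model and the results, and Section IV works out an example. Section V concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Logarithms are natural and $[K]=\{1,\dots,K\}$. We write $|C|$ for a determinant, $\|C\|$ and $\|C\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. Scalar functions, such as the positive part $[\cdot]^+$, act on symmetric matrices through their eigenvalues. For a tuple, $V_{>k}=(V_{k+1},\dots,V_K)$. Gaussian variables have zero mean. The entropy power of a differential entropy $h$ per dimension is $e^{2h}/(2\pi e)$.

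**Lemma 1 (Conditional Entropy Power Inequality [22]).** Let $X\in\mathbb R^n$ have finite variance, and let $N\sim\mathcal N(0,\sigma^2I)$ be independent of $(X,G)$. Then
$$e^{2h(X+N|G)/n}\ge e^{2h(X|G)/n}+2\pi e\sigma^2 .$$

Fix a $d\times d$ reference matrix $F\succ0$. A *probe* is a pair $(\Phi,\Lambda)$ of $d\times d$ matrices with $\Lambda\succeq0$ and $C=\Phi F\Phi^\top+\Lambda\succ0$. Its *precision* is $\Theta=\Phi^\top C^{-1}\Phi$, which satisfies $\Theta\preceq F^{-1}$. Applied to $S=(S_1,\dots,S_m)\in(\mathbb R^d)^m$, the probe outputs each $\Phi S_i$ plus fresh independent $\mathcal N(0,\Lambda)$ noise.

**Lemma 2.** Let four probes of $S$, with outputs $U_1,\dots,U_4$, satisfy
$$\Theta_2\succeq\Theta_4,\qquad \Theta_3\succeq\Theta_4,\qquad \Omega\triangleq\Theta_1-\Theta_2-\Theta_3+\Theta_4\succeq0. \tag{1}$$
Let $G'$ be a function of $G$, and let $\hat S$ be a function of $G'$. Assume that $h(S|G)>-\infty$ and that $E=\frac1m\sum_i\mathbb E[(S_i-\hat S_i)(S_i-\hat S_i)^\top]$ is finite. Then
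$$h(U_2|G)-h(U_1|G)-h(U_4|G')+h(U_3|G')\ge\frac m2\left(\log\frac{|C_2||C_3|}{|C_1||C_4|}-\operatorname{tr}\Omega(E-F)\right).$$

*Proof.* Let $\delta_j(G)$ be the expected relative entropy of the law of $U_j-\Phi_j\hat S$ given $G$ with respect to $\mathcal N(0,C_j)^{\otimes m}$. Expanding the Gaussian density gives
$$h(U_j|G)=\tfrac m2\big(\log|2\pi eC_j|+\operatorname{tr}\Theta_j(E-F)\big)-\delta_j(G),$$
and likewise for $G'$. All these terms are finite by data processing. It remains to show
$$\delta_1(G)-\delta_2(G)\ge\delta_3(G')-\delta_4(G'). \tag{2}$$

Given $G$, the error $S-\hat S$ has a density $f_G$ with respect to the reference law $\mathcal N(0,F)^{\otimes m}$. The relative density of any noisy observation of the error is the conditional expectation of $f_G$ under the reference law. Under that law, the error given a probe output is its conditional mean, which has covariance $F\Theta F$, plus independent Gaussian noise of covariance $F-F\Theta F$. Hence the relative entropy of a linear Gaussian observation depends only on the covariance of this conditional mean.

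Take independent Gaussian vectors $\xi_0,\dots,\xi_4$, each with $m$ i.i.d. blocks, with block covariances
$$F\Theta_4F,\quad F(\Theta_2-\Theta_4)F,\quad F(\Theta_3-\Theta_4)F,\quad F\Omega F,\quad F-F\Theta_1F .$$
Their sum has the reference law. Given $G$, tilt their joint law by $f_G(\sum_j\xi_j)$. By the preceding paragraph, $\delta_1,\dots,\delta_4$ are the relative entropies of the tilted marginals of
$$(\xi_0,\xi_1,\xi_2,\xi_3),\qquad(\xi_0,\xi_1),\qquad(\xi_0,\xi_2),\qquad\xi_0$$
with respect to the untilted product laws. This holds given $G$ and given $G'$.

Let $\nu$ be the untilted law of $\xi_2$. The chain rule and convexity of relative entropy give
$$\delta_1(G)-\delta_2(G)\ge\mathbb E\,D(P_{\xi_2|\xi_0,\xi_1,G}\|\nu)\ge\mathbb E\,D(P_{\xi_2|\xi_0,G'}\|\nu)=\delta_3(G')-\delta_4(G'),$$
which is (2). ∎

**Lemma 3.** Let $L_1,\dots,L_K$ be real $\ell\times\ell$ matrices of determinant one. There is a constant $\kappa$ with the following property. For every $\eta>0$ there are an integer $q$, orthogonal matrices $O_0,\dots,O_K$ and lower triangular matrices $T_1,\dots,T_K$ with unit diagonal, all of size $q\ell$, such that
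$$\|T_k\|\le\kappa,\qquad\|T_k-O_k(I_q\otimes L_k)O_{k-1}^\top\|_F^2\le\eta q .$$

*Proof.* See Appendix A. ∎

## III. Broadcast Channel with Memory

### A. Channel Model

There are $m$ targets. In frame $t\in[b]$, target $i$ has the state $S_{t,i}\in\mathbb R^d$, where
$$S_{t,i}=AS_{t-1,i}+W_{t,i},\qquad S_{0,i}=0 .$$
The matrix $A$ is arbitrary, and the $W_{t,i}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. We write $S_t$ for the states of all targets in frame $t$.

A frame has $n=\ell m$ channel uses, where $\ell$ is an integer. At each use, the real input $X$ produces
$$Y_1=X+N_1,\qquad Y_k=Y_{k-1}+N_k\quad(2\le k\le K), \tag{3}$$
with fresh independent noises $N_k\sim\mathcal N(0,\sigma_k^2)$, $\sigma_k>0$. Put $\sigma^2=\sum_k\sigma_k^2$.

The receivers are *nested*: receiver $k$ observes $Z_k=(Y_k,\dots,Y_K)$. This is the case when the feedback of a weaker receiver is overheard by the stronger ones. We write $Z_{k,t}$ for the observations of receiver $k$ in frame $t$, and $Z_k^t$ for those in frames $1,\dots,t$.

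The messages $M_1,\dots,M_K$ are uniform and independent of each other, the states and the noises. A code has the following components:

1. An encoder. Each input in frame $t$ is a measurable function of the messages, of $S_1,\dots,S_t$, and of all outputs at earlier channel uses.
2. Message decoders. Receiver $k$ guesses $M_k$ from $Z_k^b$.
3. State estimators. Receiver $k$ computes $\hat S_{k,t}$ from $Z_k^t$, at the end of frame $t$.

### B. Capacity-Distortion Region

**Definition 1.** Rates $R=(R_1,\dots,R_K)\ge0$ and matrices $D=(D_1,\dots,D_K)$ are *achievable* with power $P$ if, for every $\delta>0$, there is a code with $b\ge1/\delta$ and some $m$ such that:

- $M_k$ takes at least $e^{nb(R_k-\delta)}$ values and is decoded incorrectly with probability at most $\delta$;
- the average of $\mathbb E[X^2]$ over all uses is at most $P+\delta$;
- $\frac1{mb}\sum_{t,i}\mathbb E[(S_{t,i}-\hat S_{k,t,i})(S_{t,i}-\hat S_{k,t,i})^\top]\preceq D_k+\delta I$.

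The *C-D region* is the set of achievable $(R,D)$.

For $r\in\mathbb R^K$, define
$$\beta_0=0,\qquad\alpha_k=\beta_{k-1}+\sigma_k^2,\qquad\beta_k=e^{2r_k}\alpha_k, \tag{4}$$
$$\Pi(r)\triangleq\beta_K=\sum_{k=1}^K\sigma_k^2e^{2(r_k+\dots+r_K)} .$$
The capacity region of (3) is $\{r\ge0:\Pi(r)\le P+\sigma^2\}$. The function $\Pi$ is increasing. Raising each coordinate by at most $x\ge0$ multiplies it by at most $e^{2Kx}$.

A *chain* is a tuple of $d\times d$ matrices $0\preceq\Gamma_1\preceq\dots\preceq\Gamma_K$. For positive definite $E=(E_1,\dots,E_K)$, define
$$I_k(E,\Gamma)\triangleq\frac12\log\frac{|AE_kA^\top+\Sigma+\Gamma_k|}{|E_k+\Gamma_k|}-\frac12\log\frac{|AE_kA^\top+\Sigma+\Gamma_{k+1}|}{|E_k+\Gamma_{k+1}|},$$
and let $I(E,\Gamma)$ be the vector of these numbers. We use the convention $\Gamma_{K+1}=\infty$. Thus the second term is zero for $k=K$, and every inverse containing $\Gamma_{K+1}$ is zero.

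The first proposition supplies the parameters used in both halves of the coding theorem.

**Proposition 1.** Let $R\ge0$, $0<\epsilon<1$ and $\bar D_k\succ\epsilon I$ for all $k$. There are matrices $F_1,\dots,F_K$ and a chain $\Gamma$ with the following properties. Write
$$Q_k=AF_kA^\top+\Sigma,\qquad J_k(\Lambda)=(F_k+\Lambda)^{-1}-(Q_k+\Lambda)^{-1},$$
and evaluate (4) at $r=R+I(F,\Gamma)/\ell$.

1. $0\prec F_1\preceq\dots\preceq F_K$ and $F_k\preceq\bar D_k$.
2. $J_1(\Gamma_1)\succeq0$, $J_1(\Gamma_1)\Gamma_1=0$, and $\beta_kJ_k(\Gamma_{k+1})=\alpha_{k+1}J_{k+1}(\Gamma_{k+1})$ for $k<K$.
3. With reference matrix $F_k$, the probes
$$(I,\Gamma_k),\quad(A,\Sigma+\Gamma_k),\quad(I,\Gamma_{k+1}),\quad(A,\Sigma+\Gamma_{k+1}) \tag{5}$$
satisfy (1), and their matrix $\Omega_k$ obeys $\operatorname{tr}\Omega_k(\bar D_k-F_k)\le\epsilon\operatorname{tr}\bar D_k$. For $k=K$, the last two probes are replaced by $(0,I)$.

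*Proof.* See Appendix B. ∎

The second proposition turns these parameters into a cascade of linear maps.

**Proposition 2.** Let $\ell\ge d$, and let $(F,\Gamma)$ satisfy properties 1) and 2) above. Let $V_k\sim\mathcal N(0,Q_k-Q_{k-1})$, with $Q_0=0$, and $N_k\sim\mathcal N(0,\sigma_k^2I_\ell)$ be independent. Put $S=\sum_kV_k$. There are matrices $H$, $L_k\succ0$ and $C_k$ such that the $\ell$-vectors
$$B_0=HS,\qquad G_k=B_{k-1}+N_k,\qquad B_k=L_kG_k-C_kV_{>k} \tag{6}$$
have the following properties.

1. $|L_k|=e^{\ell R_k}$, $\operatorname{Cov}(S|G_k,V_{>k})=F_k$, and $\operatorname{Cov}(B_K)=\beta_KI$.
2. Every chain $\Gamma'$ satisfies $\Pi(R+I(F,\Gamma')/\ell)\le\beta_K$.

*Proof.* See Appendix C. ∎

**Theorem 1.** Consider the model of Section III-A with $\ell\ge d$. The pair $(R,D)$ is achievable with power $P$ if and only if there are matrices $0\prec E_k\preceq D_k$ such that
$$\Pi\Big(R+\frac1\ell I(E,\Gamma)\Big)\le P+\sigma^2\qquad\text{for every chain }\Gamma. \tag{7}$$
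The region is achieved by encoders that are linear in the states, the past outputs and real message points, together with linear state estimators.

*Proof.* See Appendix D. ∎

### C. Discussion

A chain describes successively noisier copies $U_k$ of the state. The quantity $I_k$ is the information about $U_k$, given $U_{k+1}$, that reduces a Gaussian prediction error of covariance $AE_kA^\top+\Sigma$ to $E_k$. Condition (7) says that these demands, added to the message rates, must fit in the capacity region for every chain.

For $K=1$, the theorem says that the message rate plus the sequential rate-distortion function of [7], counted per channel use, cannot exceed capacity. For $A=0$, $d=1$ and $R=0$, condition (7) reduces to the bound of [12], [13].

The optimal code is not the layered digital scheme of [1], since it never quantizes the state. Feedback lets the transmitter reproduce the cascade (6), as if receiver $k$ had reshaped its observation before the next noise was added. The volume expansion $|L_k|$ carries the message $M_k$.

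### D. Special Cases

*1) State-dependent channel.* Let $d=\ell=1$, and let the $i$-th use of frame $t$ contain an echo of target $i$:
$$Y_1=X+gS_{t,i}+N_1. \tag{8}$$
Everything else is unchanged. For $|A|<1$, let $\bar\Sigma=\Sigma/(1-A^2)$ be the stationary variance of the state.

**Theorem 2.** Assume $|A|<1$ and $g^2\bar\Sigma\le P+\sigma^2$. The pair $(R,D)$ is achievable over (8) if and only if there are $0<E_k\le D_k$, with $E_K\le\bar\Sigma$, such that (7) holds with its right side replaced by
$$\Psi(E_K)=\Big(\sqrt{P+\sigma^2-g^2E_K}+|g|\sqrt{\Sigma-(1-A^2)E_K}\Big)^2 .$$

*Proof.* See Appendix E. ∎

*2) Sensing-only mode.* Define the predictions $S^-_{k,t}=A\hat S_{k,t-1}$, with $\hat S_{k,0}=0$, and put $S^-_{0,t}=S_t$.

**Theorem 3.** Let $d=\ell=1$ and $R=0$, in the setting of Theorem 1 or Theorem 2. Every achievable $D$ is achievable with $m=1$, time-invariant linear estimators, and encoders of the form
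$$X_t=\sum_{k=1}^Kc_k\,(S^-_{k-1,t}-S^-_{k,t}) \tag{9}$$
with constants $c_k$.

*Proof.* Use the reference system of Appendix D, in which $V_k=S^-_{k-1,t}-S^-_{k,t}$. Here $L_k=1$, so (6) gives
$$B_K=HS-\sum_kC_kV_{>k}+\sum_kN_k .$$
The input $X=HS-\sum_kC_kV_{>k}$ has the form (9) and yields $Y_K=B_K$. It therefore realizes the reference system exactly. For (8), subtract $g\sum_kV_k$ from the input as in Appendix E, which preserves the form (9). ∎

In this mode, neither nonlinear strategies nor joint coding of many targets can improve the long-run errors.

## IV. Example

Consider a random walk, $A=\Sigma=1$, with $K=2$, $\ell=1$, $\sigma_1^2=18$, $\sigma_2^2=24$ and no messages. We seek the least power for $(D_1,D_2)=(1,2)$.

Take $F=(1,2)$ and $\Gamma=(0,1)$. Then $Q=(2,3)$, $\beta_1=24$, $\alpha_2=48$ and $\beta_2=64$. The probes (5) satisfy (1), with $\Omega_1=1/3$ and $\Omega_2=1/12$. Inequalities (13) and (15) of Appendix D then show that every code needs $P\ge64-42=22$.

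This power is attained by
$$X_t=3(S_t-\hat S_{1,t-1})+2(\hat S_{1,t-1}-\hat S_{2,t-1}).$$
In steady state its power is $9\cdot2+4\cdot1=22$, and its errors are $(1/2+9/18)^{-1}=1$ and $3-8^2/64=2$.

Neither single-receiver strategy does as well. Sending a fixed multiple of the prediction error of receiver 2 requires power about $24.5$. Sending a fixed multiple of that of receiver 1 leaves receiver 2 with unbounded error.

## V. Conclusion

We have found the C-D region for real-time tracking of Gauss–Markov states over a nested Gaussian broadcast channel with feedback, given at least one channel use per state coordinate and sufficiently many targets. Linear codes achieve it. In the scalar sensing-only mode they do so with one target and zero delay.

The results do not cover non-nested receivers, the case $\ell<d$, additional sensors at the receivers, or the exact region for a single target with messages. They also do not settle the general discrete broadcast problem of [1].

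## Appendix A: Proof of Lemma 3

First let $L_k=\operatorname{diag}(a_{k1},\dots,a_{k\ell})$ have positive entries. Let $a_k(\omega)$ equal $a_{ki}$ for $(i-1)\pi/\ell\le|\omega|<i\pi/\ell$. Then $\log a_k$ is even, bounded and has mean zero.

Take a Fejér mean $\sum_{j\ge1}u_j\cos j\omega$ of $\log a_k$, and truncate the Taylor series of $\exp(\sum_ju_jz^j)$. This gives a real polynomial $f_k$ with $f_k(0)=1$. On the unit circle, $0<|f_k|\le1+\max_ia_{ki}$, and $|f_k|$ can be made arbitrarily close to $a_k$ in $L^2$.

Let $T_k$ be the lower triangular Toeplitz matrix of $f_k$ of size $q\ell$, so that $\|T_k\|\le\sup|f_k|$. It differs from the circulant matrix of $f_k$ in a number of entries independent of $q$.

The polar decomposition of that circulant is $\Phi_k\cdot O_0\Lambda_kO_0^\top$. Here $\Phi_k$ is an orthogonal circulant, $O_0$ is the real Fourier matrix, and the diagonal matrix $\Lambda_k$ lists $|f_k|$ at the Fourier frequencies. Circulants commute, so with $O_k=\Phi_k\cdots\Phi_1O_0$ the circulant equals $O_k\Lambda_kO_{k-1}^\top$.

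Each of the $\ell$ bands contains $q+O(1)$ frequencies. After one common reordering of the columns of $O_0$, the quantities $\|\Lambda_k-I_q\otimes L_k\|_F^2/q$ are therefore as small as desired for large $q$. This proves the diagonal case.

In general, successive QL factorizations allow us to assume that every $L_k$ is lower triangular with positive diagonal. Apply the diagonal case to these diagonals. Take $sq$ copies of $L_k$, indexed by $(u,c)\in[s]\times[q]$, and assign coordinate $i$ of copy $(u,c)$ to slot $u+i$.

Ordered by slots, $I_{sq}\otimes L_k$ is block lower triangular. In all but $2(\ell-1)$ slots, its diagonal block is $I_q\otimes\operatorname{diag}(L_k)$. In those slots, apply the orthogonal maps found above and replace the diagonal block by $T_k$. In the other slots, replace it by the identity.

The result is lower triangular with unit diagonal and has uniformly bounded norm. Its squared Frobenius error is at most $s\eta q+O(q)$, which is at most $2\eta sq$ for large $s$. Since $\eta$ is arbitrary, the lemma follows. ∎

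## Appendix B: Proof of Proposition 1

We apply Brouwer's theorem on the compact convex set of tuples
$$0\preceq\Lambda,\Gamma_2,\dots,\Gamma_K\preceq I/\epsilon,\qquad\epsilon I\preceq\Omega_k\preceq I/\epsilon,$$
$$\Sigma\preceq Q_1\preceq\dots\preceq Q_K\preceq\Sigma+AA^\top/\epsilon,\qquad\sigma_1^2/\sigma^2\le\mu_1,\dots,\mu_{K-1}\le1 .$$

*1) Forward step.* With $x=Q_1^{-1/2}\Lambda Q_1^{-1/2}$, put
$$F_1=Q_1^{1/2}\min(x,1)Q_1^{1/2},\qquad\Gamma_1=\Lambda-F_1\succeq0. \tag{10}$$
Then $0\preceq F_1\preceq Q_1$. Given $0\preceq F_k\preceq Q_k$ with $k<K$, put
$$\Phi_k=F_k+\Gamma_{k+1},\qquad C=(Q_{k+1}+\Gamma_{k+1})^{-1}-\mu_k(Q_k+\Gamma_{k+1})^{-1},$$
$$F_{k+1}=\Phi_k(\mu_kI+C\Phi_k)^{-1}-\Gamma_{k+1}.$$
The inverse exists because $\mu_kI+C\Phi_k$ has the eigenvalues of
$$\mu_k\big(I-\Phi_k^{1/2}(Q_k+\Gamma_{k+1})^{-1}\Phi_k^{1/2}\big)+\Phi_k^{1/2}(Q_{k+1}+\Gamma_{k+1})^{-1}\Phi_k^{1/2},$$
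a sum of two positive semidefinite matrices with no common null vector.

If $\Phi_k$ is nonsingular, then
$$(F_{k+1}+\Gamma_{k+1})^{-1}=(Q_{k+1}+\Gamma_{k+1})^{-1}+\mu_k\big(\Phi_k^{-1}-(Q_k+\Gamma_{k+1})^{-1}\big). \tag{11}$$
The right side lies between $(Q_{k+1}+\Gamma_{k+1})^{-1}$ and $\Phi_k^{-1}$. Hence $F_k\preceq F_{k+1}\preceq Q_{k+1}$. By continuity this also holds for singular $\Phi_k$.

*2) Backward step.* Put
$$\Theta_k=\Omega_k+\Big[A^\top\big((Q_k+\Gamma_k)^{-1}-(Q_k+\Gamma_{k+1})^{-1}\big)A\Big]^+ .$$
Let $\Lambda_K=\Theta_K^{-1}$, and $\Lambda_k=\Phi_k(I+\Theta_k\Phi_k)^{-1}$ for $k<K$. Then
$$0\preceq\Lambda_k\preceq\Theta_k^{-1}\preceq\Omega_k^{-1}\preceq I/\epsilon .$$

*3) The map.* The new values are defined as follows.

- $\Lambda$ becomes $\Lambda_1$, and $\Gamma_k$ becomes $[\Lambda_k-F_k]^+$ for $k\ge2$.
- $Q_k$ becomes $\Sigma+AF_kA^\top/\max(1,\epsilon\|F_K\|)$.
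- $\Omega_k$ becomes $\Omega_k+F_k-\bar D_k$ with its eigenvalues clipped to $[\epsilon,1/\epsilon]$.
- $\mu_k$ becomes $\beta_k/\alpha_{k+1}$, where (4) is evaluated at
$$r_j=R_j+\frac1{2\ell}\left[\log\frac{|I+\Theta_j\Phi_j|\,|Q_j+\Gamma_j|}{|Q_j+\Gamma_{j+1}|}\right]^+,\qquad j<K .$$

This map is continuous and preserves the set. Take a fixed point.

*4) No truncation of $\Gamma$, $Q$ or $r$ is active.* For $k\ge2$ we have $F_k+\Gamma_k\succeq\Lambda_k$. If $\Lambda_k\succ0$, the definition of $F_k$ shows that $\Phi_{k-1}$ is nonsingular, so $\Lambda_{k-1}\succ0$. Since $\Lambda_K\succ0$, all $\Lambda_k$ and $\Phi_k$ are positive definite. For $k<K$ it follows that $\Lambda_k^{-1}=\Theta_k+\Phi_k^{-1}$, and thus $\Lambda_k\prec\Phi_k$.

Now $F_1+\Gamma_1=\Lambda_1\prec F_1+\Gamma_2$, so $\Gamma_2\succ\Gamma_1\succeq0$. A positive part that is positive definite equals its argument, so $F_2+\Gamma_2=\Lambda_2$. Repeating the argument gives $\Gamma_1\prec\dots\prec\Gamma_K$ and $F_k+\Gamma_k=\Lambda_k$ for every $k$.

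The positive part in $\Theta_k$ is therefore inactive. Also $F_K\preceq I/\epsilon$, so $Q_k=AF_kA^\top+\Sigma$. The logarithm in $r_j$ equals $2I_j(F,\Gamma)$. It is nonnegative because $F_j\preceq Q_j$ and $|E+\Gamma_{j+1}|/|E+\Gamma_j|$ is non-increasing in $E$.

Thus (11) is the last identity in property 2). The other two statements in 2) follow from (10), which gives
$$J_1(\Gamma_1)=Q_1^{-1/2}[x^{-1}-I]^+Q_1^{-1/2},\qquad\Gamma_1=Q_1^{1/2}[x-I]^+Q_1^{1/2}.$$
Equation (10) also gives $F_1\succ0$.

*5) Distortions.* The fixed-point equation for $\Omega_k$ implies that $\Omega_k$ and $F_k-\bar D_k$ have a common orthonormal eigenbasis. On an eigenvector $v$ where $F_k-\bar D_k$ is positive, $\Omega_k$ equals $1/\epsilon$. Where it is negative, $\Omega_k$ equals $\epsilon$.

The first case is impossible, since $F_k\preceq\Omega_k^{-1}$ would give $v^\top F_kv\le\epsilon<v^\top\bar D_kv$. Hence $F_k\preceq\bar D_k$ and $\Omega_k(\bar D_k-F_k)=\epsilon(\bar D_k-F_k)$. This proves property 1) and the trace bound.

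*6) The probes.* The identity $\Theta_k=(F_k+\Gamma_k)^{-1}-(F_k+\Gamma_{k+1})^{-1}$ shows that $\Omega_k\succeq0$ is the matrix in (1). The first condition in (1) follows from $\Gamma_k\preceq\Gamma_{k+1}$.

For the second condition, Schur complements give, for any $\Gamma'\succeq0$,
$$(F_k+\Gamma')^{-1}\succeq A^\top(Q_k+\Gamma')^{-1}A\iff\Sigma+\Gamma'\succeq A\Gamma'A^\top .$$
The right side does not depend on $k$. We need the left side at $\Gamma'=\Gamma_{k+1}$, which is trivial for $k=K$. If it holds for receiver $k$, then $\Omega_k\succeq0$ gives it at $\Gamma'=\Gamma_k$. The equivalence transfers this to receiver $k-1$. Downward induction completes the proof. ∎

## Appendix C: Proof of Proposition 2

Let $U_k$ be $S$ plus Gaussian noise of covariance $\Gamma_k$. These noises have independent increments in $k$ and are independent of all $V_j$ and $N_j$. Let $U_{K+1}$ be constant. The $U_k$ serve only to choose the matrices in (6).

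We show by induction that
$$G_k=H_kU_k+\Xi_k,\qquad H_k^\top H_k=\alpha_kJ_k(\Gamma_k),$$
where $\Xi_k\sim\mathcal N(0,\alpha_kI)$ is independent of $(U_k,V_{>k})$.

Since $\ell\ge d$, we can choose $H=H_1$ with $H^\top H=\sigma_1^2J_1(\Gamma_1)$. Then $H\Gamma_1=0$, so $HS=HU_1$. This proves the claim for $k=1$.

Assume the claim for $k$. Given $V_{>k}$, the covariance of $U_k$ is $Q_k+\Gamma_k$. Observing $G_k$ adds $J_k(\Gamma_k)$ to its inverse, so the covariance becomes $F_k+\Gamma_k$. The artificial noise is independent of $(S,G_k,V_{>k})$. Hence $\operatorname{Cov}(S|G_k,V_{>k})=F_k$, and
$$I(U_k;G_k|U_{k+1},V_{>k})=I(U_k;G_k|V_{>k})-I(U_{k+1};G_k|V_{>k})=I_k(F,\Gamma).$$

It follows that $C=\operatorname{Cov}(G_k|U_{k+1},V_{>k})$ has determinant $\alpha_k^\ell e^{2I_k}$. Set $L_k=\sqrt{\beta_k}\,C^{-1/2}$. By (4), $|L_k|=e^{\ell R_k}$. For $k=K$ this gives $\operatorname{Cov}(B_K)=\beta_KI$.

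For $k<K$, Gaussian regression gives
$$L_kG_k=H_{k+1}U_{k+1}+C_kV_{>k}+\Xi',$$
where $\Xi'\sim\mathcal N(0,\beta_kI)$ is independent of $(U_{k+1},V_{>k})$. This defines $C_k$, and $B_k=H_{k+1}U_{k+1}+\Xi'$.

Given $V_{>k}$, observing $B_k$ is equivalent to observing $G_k$. It thus reduces the covariance of $U_{k+1}$ from $Q_k+\Gamma_{k+1}$ to $F_k+\Gamma_{k+1}$. Therefore
$$H_{k+1}^\top H_{k+1}=\beta_kJ_k(\Gamma_{k+1})=\alpha_{k+1}J_{k+1}(\Gamma_{k+1}).$$
Taking $\Xi_{k+1}=\Xi'+N_{k+1}$ closes the induction and proves property 1).

For property 2), form $U'_k$ from the chain $\Gamma'$. Let $\alpha'_k$ and $\beta'_k$ be the entropy powers of $h(G_k|U'_k,V_{>k})/\ell$ and $h(B_k|U'_{k+1},V_{>k})/\ell$. By property 1),
$$\beta'_k=e^{2R_k+2I_k(F,\Gamma')/\ell}\alpha'_k,\qquad\beta'_K=\beta_K .$$
Also $\alpha'_1\ge\sigma_1^2$. Conditioning further on $V_{k+1}$ and applying Lemma 1 gives $\alpha'_{k+1}\ge\beta'_k+\sigma_{k+1}^2$. Comparison with (4) finishes the proof. ∎

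## Appendix D: Proof of Theorem 1

### A. Proof of Achievability

Let $E$ satisfy (7), and apply Proposition 1 with $\bar D=E$ and small $\epsilon$. Apply Lemma 2 to the probes (5), with $m=1$, $S\sim\mathcal N(0,E_k)$, constant $G$ and $\hat S=0$. It gives
$$I_k(E,\Gamma)\ge I_k(F,\Gamma)-\tfrac\epsilon2\operatorname{tr}E_k .$$
By (7), the cascade of Proposition 2 therefore has $\beta_K\le(P+\sigma^2)(1+O(\epsilon))$. Fix any number $b$ of frames.

*1) Reference system.* For one target, feed $V_k=S^-_{k-1,t}-S^-_{k,t}$ into (6) in frame $t$, with fresh noises. Thus $S=S_t-S^-_{K,t}$. Let $\hat S_{k,t}$ be $S^-_{K,t}$ plus the linear function that equals $\mathbb E[S|G_k,V_{>k}]$ in Proposition 2. By inverting (6), we can express this function linearly in $(B_K,N_{>k},V_{>k})$.

Suppose the $V_k$ have the law in Proposition 2. The tuples $(G_k,V_{>k},N_{>k})$ generate decreasing $\sigma$-fields, and adding $N_{>k}$ does not change the conditional mean. Hence
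$$S_t-\hat S_{1,t},\quad\hat S_{1,t}-\hat S_{2,t},\quad\dots,\quad\hat S_{K-1,t}-\hat S_{K,t}$$
are independent, with covariances $F_1,F_2-F_1,\dots,F_K-F_{K-1}$. The $V_k$ of the next frame then have the same law again.

Our system starts with zero errors. By linearity, this only removes an independent additive term from each signal of the stationary system. In every frame, the error covariances are thus at most $F_k$, and $\mathbb E\|B_K\|^2\le\ell\beta_K$.

*2) Code construction.* For $a=e^{R_k}$ and $s=\sqrt{1-a^{-2}}$, consider $p$ steps of the recursion
$$y_j=x_j+as\theta_j,\qquad\theta_{j+1}=-sx_j+\theta_j/a .$$
We have $y=\Upsilon_kx+\theta_1v_k$, where $\Upsilon_k$ is lower triangular with unit diagonal. Each step rotates $(x_j,\theta_j)$ into $(y_j/a,\theta_{j+1})$, so
$$\|y\|^2/a^2+\theta_{p+1}^2=\|x\|^2+\theta_1^2,\qquad\theta_1=\sum_{j=1}^psa^{-j}y_j+a^{-p}\theta_{p+1}. \tag{12}$$
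Consequently $\|v_k\|\le a$ and $\|\Upsilon_k\|\le a$, and at most one singular value of $\Upsilon_k$ differs from $a$. Its orthogonal polar factor $O'_k$ satisfies $\|\Upsilon_k-aO'_k\|_F\le a$.

Apply Lemma 3 to the matrices $e^{-R_k}L_k$, and take $m=qp$. Put
$$\mathbf T_k=T_k\otimes\Upsilon_k,\qquad\mathbf O_k=O_k\otimes(O'_K\cdots O'_{k+1})^\top,\qquad\mathbf T_k^*=\mathbf O_k(I_q\otimes L_k\otimes I_p)\mathbf O_{k-1}^\top .$$
Then $\mathbf T_k$ is lower triangular with unit diagonal and has bounded norm. Moreover,
$$\|\mathbf T_k-\mathbf T_k^*\|_F^2=O\big((\eta+1/p)n\big).$$

We write $\langle\cdot\rangle$ for the $n$-vector that stacks one $\ell$-vector per target, in the order of this Kronecker product. In each frame, a fresh part of $M_k$ selects $\boldsymbol\theta_k\in[0,1]^{q\ell}$. Each coordinate lies on a uniform grid of $\lceil e^{p(R_k-\delta)}\rceil$ points.

*3) Encoding.* Let $\mathbf N_k$ be the channel noises of the frame. With $S$ and $V_k$ formed from the receivers' actual predictions, define
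$$\mathbf B_0=\mathbf O_0\langle HS\rangle,\qquad\mathbf G_k=\mathbf B_{k-1}+\mathbf N_k,$$
$$\mathbf B_k=\mathbf T_k\mathbf G_k+\boldsymbol\theta_k\otimes v_k-\mathbf O_k\langle C_kV_{>k}\rangle .$$
The transmitter sends $\mathbf X=\mathbf B_0+\sum_k(\mathbf B_k-\mathbf G_k)$. Since $\mathbf T_k-I$ is strictly lower triangular, each input involves only earlier noises, which feedback reveals. The sum telescopes, so $\mathbf Y_K=\mathbf B_K$.

*4) Decoding and estimation.* Receiver $k$ knows $\mathbf B_K$ and the noises $\mathbf N_j$ for $j>k$. It can reproduce the estimates of the weaker receivers, so it also knows $V_{>k}$. It applies the reference estimator to $\mathbf O_K^\top\mathbf B_K$, the vectors $\mathbf O_{j-1}^\top\mathbf N_j$ for $j>k$, and $V_{>k}$. The estimates do not use decoded messages.

Messages are decoded in the order $j=K,\dots,k$. The vector $\mathbf B_j+\mathbf O_j\langle C_jV_{>j}\rangle$ consists of $q\ell$ outputs of the recursion above, with inputs $(T_j\otimes I)\mathbf G_j$. For each of them, the receiver rounds the sum in (12) to the grid. It then solves for $\mathbf G_j$ and, if $j>k$, obtains $\mathbf B_{j-1}=\mathbf G_j-\mathbf N_j$.

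*5) Analysis.* Drive $m$ copies of the reference system with the same states and with the white noises $\mathbf O_{k-1}^\top\mathbf N_k$. Their rotated signals $\mathbf B_k^*=\mathbf O_k\langle B_k\rangle$ and $\mathbf G_k^*=\mathbf O_{k-1}\langle G_k\rangle$ obey the encoding equations, with $\mathbf T^*_k$ in place of $\mathbf T_k$ and without the message term.

The differences between actual and reference signals and estimates thus obey a linear recursion with bounded coefficients. Its forcing terms are
$$(\mathbf T_k-\mathbf T_k^*)\mathbf G_k^*+\boldsymbol\theta_k\otimes v_k .$$
These have mean energy $O((\eta+1/p)n)$, because $\operatorname{Cov}(\mathbf G_k^*)$ has bounded norm. Over the $b$ frames, all differences have mean energy of the same order, with constants independent of $\eta$ and $p$.

Each input is independent of the simultaneous noises, so $\mathbb E\|\mathbf X\|^2=\mathbb E\|\mathbf B_K\|^2-n\sigma^2$. Choosing first $\epsilon$, then $\eta$, then $p$ meets the power and distortion requirements.

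Finally, for fixed $q$ and $b$, (12) gives $\mathbb E\theta_{p+1}^2=O(p)$. By Chebyshev's inequality, the probability that any rounding fails is $O(pe^{-2p\delta})$, which tends to zero. ∎

### B. Proof of Converse

Let $(R,D)$ be achievable. Apply Proposition 1 with $\bar D_k=D_k+2\epsilon I$, and take a code as in Definition 1 with $\delta\le2\epsilon$.

For each frame, let $U_{k,t}$ be $S_t$ plus artificial Gaussian noise with covariance $\Gamma_k$ per target. These noises have independent increments in $k$, are drawn afresh for every frame and target, and are independent of the system. Let $U_{K+1,t}$ be constant. Define
$$\rho_k=\frac1{nb}\sum_{t=1}^bI(M_k,U_{k,t};Z_{k,t}\mid M_{>k},U_{k+1,t},Z_k^{t-1}).$$

*1) Channel bound.* At a given use in frame $t$, let $\mathcal P_k$ denote all earlier observations of receiver $k$. Let $\alpha'_k$ and $\beta'_k$ be the entropy powers of the averages, over all uses, of
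$$h(Y_k|M_k,M_{>k},U_{k,t},\mathcal P_k)\qquad\text{and}\qquad h(Y_k|M_{>k},U_{k+1,t},\mathcal P_k).$$

The other components of $Z_k$ are $Y_k$ plus fresh noise, and $U_{k+1,t}$ is a degraded copy of $U_{k,t}$. The chain rule therefore gives $\beta'_k=e^{2\rho_k}\alpha'_k$. Clearly $\alpha'_1\ge\sigma_1^2$.

Replacing $\mathcal P_{k+1}$ by $\mathcal P_k$ cannot increase entropy. Lemma 1, with a uniformly random use index included in the conditioning, then gives $\alpha'_{k+1}\ge\beta'_k+\sigma_{k+1}^2$. Hence
$$\Pi(\rho)\le\beta'_K\le P+\delta+\sigma^2. \tag{13}$$

*2) State bound.* Fix $k$, and write $G_t=(M_k,M_{>k},Z_k^t)$ and $G'_t=(M_{>k},Z_k^t)$. The $t$-th term of $nb\rho_k$ equals
$$I(M_k;Z_{k,t}|G'_{t-1})+I(U_{k,t};Z_{k,t}|G_{t-1})-I(U_{k+1,t};Z_{k,t}|G'_{t-1}).$$
By Fano's inequality, the first terms sum to at least $(1-\delta)nb(R_k-\delta)-\log2$.

Extend the state process to frame $b+1$, and write the other two terms as entropy differences. Shifting the index shows that their sum over $t$ is
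$$\sum_{t=1}^b\Big[h(U_{k,t+1}|G_t)-h(U_{k,t}|G_t)-h(U_{k+1,t+1}|G'_t)+h(U_{k+1,t}|G'_t)\Big] \tag{14}$$
plus the boundary terms
$$\big[h(U_{k,1})-h(U_{k,b+1}|G_b)\big]+\big[h(U_{k+1,b+1}|G'_b)-h(U_{k+1,1})\big].$$
Terms containing $U_{K+1}$ are omitted.

The error covariance in frame $b$ is at most $b\bar D_k$, so the first boundary term is at least $-m\,O(\log b)$. The second is nonnegative, because $U_{k+1,b+1}$ contains an independent summand distributed as $U_{k+1,1}$.

By causality, $W_{t+1}$ is independent of $(S_t,G_t)$. The four variables in the $t$-th term of (14) are therefore outputs of the probes (5) applied to $S_t$. Finite power gives $I(S_t;G_t)<\infty$, so $h(S_t|G_t)>-\infty$. Lemma 2 applies with $\hat S=\hat S_{k,t}$.

The average error covariance is at most $\bar D_k$, and $\Omega_k\succeq0$. Summing over $t$ gives
$$\rho_k\ge R_k+\frac1\ell I_k(F,\Gamma)-\frac1{2\ell}\operatorname{tr}\Omega_k(\bar D_k-F_k)-o(1), \tag{15}$$
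where $o(1)\to0$ as $\delta\to0$, uniformly in $m$.

*3) Passing to the limit.* By (13), (15) and the trace bound in Proposition 1,
$$\beta_K=\Pi(R+I(F,\Gamma)/\ell)\le(P+\sigma^2)(1+O(\epsilon)).$$
By Proposition 2, the same bound holds for every chain $\Gamma'$ in place of $\Gamma$.

Take $\Gamma'_1=0$ and let the other members tend to infinity. This gives $\sigma_1^2(|Q_1|/|F_1|)^{1/\ell}\le\beta_K$. Since $Q_1\succeq\Sigma$, the determinant $|F_1|$ stays bounded away from zero.

Also $F_1\preceq F_k\preceq D_k+2\epsilon I$. As $\epsilon\to0$, the tuples $F$ thus have a limit point $E$ with $0\prec E_k\preceq D_k$. It satisfies (7) by continuity. ∎

## Appendix E: Proof of Theorem 2

The function $\Psi$ is continuous and non-increasing on $[0,\bar\Sigma]$.

### A. Proof of Achievability

Starting from $E$, construct the code of Appendix D. It has $F_k\le E_k$ and
$$\beta_K\le(1+O(\epsilon))\Psi(E_K)\le(1+O(\epsilon))\Psi(F_K).$$
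Since $\ell=1$, we may take $q=1$ and $O_k=T_k=1$. Then $\mathbf O_K=I$.

The transmitter subtracts $g(S_t-S^-_{K,t})$ from its input, and all receivers subtract $gS^-_{K,t}$ from their outputs. This restores the channel (3). The new input satisfies
$$\mathbb E\|\mathbf X\|^2+n\sigma^2=\mathbb E\|\mathbf B_K-g(S_t-S^-_{K,t})\|^2 .$$

By the analysis in Appendix D, the right side divided by $n$ is at most the value of $\mathbb E(B_K-gS)^2$ in Proposition 2, up to an arbitrarily small error. In that proposition, $(\mathbb E[B_KS])^2=\beta_K(Q_K-F_K)$. Changing the signs of $H$ and all $C_k$ if necessary, we obtain
$$\mathbb E(B_K-gS)^2=\big(\sqrt{\beta_K}-|g|\sqrt{Q_K-F_K}\big)^2+g^2F_K .$$

If the bracket is nonnegative, the bound on $\beta_K$ makes this at most $P+\sigma^2+O(\epsilon)$. Otherwise it is at most $g^2Q_K\le g^2\bar\Sigma\le P+\sigma^2$. ∎

### B. Proof of Converse

We may assume that the estimators are conditional means. Put $e=S_{t,i}-S^-_{K,t,i}$ and $Y'=Y_K-gS^-_{K,t,i}$. Let $\Pi_0$, $c$ and $\bar Q$ be the averages of $\mathbb E[Y'^2]$, $\mathbb E[Y'e]$ and $\mathbb E[e^2]$ over all uses. Let $\bar E\le\bar\Sigma$ be the average error of receiver $K$.

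The dynamics give $\bar Q\le A^2\bar E+\Sigma$. Comparison with a linear estimator gives $\bar E\le\bar Q-c^2/\Pi_0$. Since $Y'-ge$ is the input plus fresh noise,
$$P+\delta+\sigma^2\ge\Pi_0-2gc+g^2\bar Q\ge\big(\sqrt{\Pi_0}-|g|\sqrt{\bar Q-\bar E}\big)^2+g^2\bar E .$$

Pass to a subsequence of codes with $\delta\to0$ along which $\bar E\to E^*\le D_K$. Then $\limsup\Pi_0\le\Psi(E^*)$.

The prediction $S^-_{K,t}$ is a function of $\mathcal P_K$, so $\beta'_K\le\Pi_0$ in (13). The rest of the converse in Appendix D applies unchanged, with $E^*$ in place of $D_K$. It yields $E$ with $E_K\le E^*$ that satisfies (7) with right side $\Psi(E^*)\le\Psi(E_K)$. ∎

## References

[1] X. Li, V. C. Andrei, A. Djuhera, U. J. Mönich, and H. Boche, "An analysis of capacity-distortion trade-offs in memoryless ISAC systems," arXiv:2402.17058, 2024.

[2] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

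[3] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] S. I. Bross and A. Lapidoth, "The rate-and-state capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] R. Bansal and T. Başar, "Simultaneous design of measurement and control strategies for stochastic systems with feedback," *Automatica*, vol. 25, 1989.

[6] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[9] G. M. Lipsa and N. C. Martins, "Optimal memoryless control in Gaussian noise: A simple counterexample," *Automatica*, vol. 47, 2011.

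[10] A. Mahajan, "Optimal sequential transmission over broadcast channel with nested feedback," in *Proc. Allerton Conf.*, 2009.

[11] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[12] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] C. Tian, S. Diggavi, and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," arXiv:0906.3183, 2009.

[14] L. Song, J. Chen, and C. Tian, "Broadcasting correlated vector Gaussians," arXiv:1503.02927, 2015.

[15] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," arXiv:1602.02294, 2016.

[16] L. Yu, H. Li, and W. Li, "Distortion bounds for source broadcast problems," arXiv:1601.05661, 2016.

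[17] Y. Murin, Y. Kaspi, R. Dabora, and D. Gündüz, "Energy-distortion tradeoff for the Gaussian broadcast channel with feedback," arXiv:1605.00204, 2016.

[18] A. El Gamal, "The capacity of the physically degraded Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[19] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[20] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[21] A. Khina, I. Livni, A. Hitron, and U. Erez, "Joint unitary triangularization for Gaussian multi-user MIMO networks," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
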